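# Uniformly Efficient Adaptive Regression with Gaussian Regressors: A Redundancy Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider linear regression with $N$ observations, $q\le N$ independent standard normal regressors, and iid errors whose density lies in a given class. Suppose that the class obeys polynomial bounds on its tails and on its $L^1$ modulus of continuity, and let $R_N$ be its minimax redundancy. We construct an estimator which, using $(1+\varepsilon)N$ observations, comes within $(1+\varepsilon)r$ of the true slopes about as often as the minimax estimator with known density and $N$ observations comes within $r$. The loss in probability is $O((R_N+\log N)/(\varepsilon^3q))$, simultaneously for all $r$ and all densities in the class. Thus adaptation is uniform and fully efficient once $q$ is of larger order than $R_N+\log N$. No symmetry, shape constraint or finite Fisher information is needed.

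The criterion is sharp for Hölder classes of order $\alpha<1$ and for bounded unimodal classes, with polynomial tails and sufficiently large constants. Their thresholds are $q\asymp N^{1/(2\alpha+1)}$ and $q\asymp N^{1/3}$. The estimator is not computationally efficient.

## LIST OF SYMBOLS AND NOTATION

The $N(0,\sigma^2)$ density is $\phi_\sigma$, with $\phi=\phi_1$, and $Z$ is a standard normal variable. For a density $f$ we write $f_\sigma=f*\phi_\sigma$, $f^n$ for the $n$-fold product density, and $I(f)$ for the Fisher information. KL is Kullback–Leibler divergence, $\|\cdot\|$ is the $L^2$ norm, and $O(b,r)$ is the closed ball with center $b$ and radius $r$. The constant $C$ may change from line to line, and in Chapter 2 it is absolute. Statements and proofs end with §.

## CHAPTER 1. INTRODUCTION

### 1.1 Description of the Problem

How much is it worth to know the error distribution in a regression problem? We study this question in the model

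$$Y_i=c_i^T\beta+e_i,\qquad i=1,2,\dots, \tag{1.1}$$

where the $c_i$ are independent $N(0,I_q)$ vectors and the $e_i$ are iid with density $f$, independent of the $c_i$. The errors need not be centered, so $f$ absorbs any intercept.

Our benchmark is an oracle who knows $f$ and has $N$ observations. Its chance of achieving accuracy $r$ is

$$\pi_N(f,r)=\sup_T\inf_\beta P_{\beta,f}\{|T-\beta|\le r\}, \tag{1.2}$$

where $T$ ranges over all estimators, possibly randomized. This is an exact finite-sample quantity. It is meaningful whether or not $I(f)$ is finite, and for every $q$.

Now suppose we know only that $f$ belongs to a class $\mathcal F$. For $\lambda>1$ define the *shortfall*

$$\Delta_{N,q}(\mathcal F,\lambda)=\inf_{\hat\beta}\ \sup_{f\in\mathcal F,\ \beta,\ r>0}\Big[\pi_N(f,r)-P_{\beta,f}\{|\hat\beta-\beta|\le\lambda r\}\Big]_+ , \tag{1.3}$$

where $\hat\beta$ uses $\lfloor\lambda N\rfloor$ observations. If the shortfall tends to zero for every $\lambda>1$, then adaptation has efficiency one, uniformly over $\mathcal F$ and at every confidence level. We will relate this to the *minimax redundancy*

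$$R_N(\mathcal F)=\inf_Q\sup_{f\in\mathcal F}\mathrm{KL}(f^N,Q),$$

where $Q$ ranges over densities on $\mathbb R^N$.

### 1.2 Techniques for Adaptive Estimation

**1.2.1** Jaeckel [11] estimated $\beta$ by minimizing a rank dispersion of the residuals. Wesley [22], whose report is our starting point, studied non-monotone scores and chose among a small family of monotone scores adaptively. He kept the family small because he judged that estimating the optimal score would need impractically large samples. He closed by asking for high efficiency over a very large nonparametric class.

For fixed $f$ and fixed $q$, such estimators exist: see Stone [18] for location, and Bickel [3] and Koul and Susarla [15] for regression. Recent work treats the best convex loss [7] and non-monotone rank scores [19]. But Klaassen [14] showed that the convergence of adaptive location estimators is not uniform in $f$. The classical theorems therefore leave Wesley's concern about sample sizes unanswered.

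**1.2.2** Finite-sample comparisons are more recent.

- Gupta, Lee and Price [10] attain a smoothed Fisher information bound for a symmetric location parameter.
- Compton and Valiant [6] match the location oracle up to logarithms for mixtures of symmetric log-concave densities. They show that this is impossible over all symmetric unimodal densities.
- Wang and Gao [21] reduce the loss to a constant factor for a class containing the symmetric log-concave densities.
- The closest work is by Compton and Schramm [5]. For regression with mixtures of $k$ symmetric log-concave errors, they match an oracle who has $N/(k\,\mathrm{polylog}\,N)$ observations. Their designs are sub-Gaussian, and so more general than ours.

When $q$ is proportional to $N$ and $f$ is known, exact limiting risks are studied in [1] and [2]. We know of no earlier general condition under which an adaptive estimator matches (1.2) uniformly with efficiency one.

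### 1.3 Outline of Results

Chapter 2 proves that, for classes with polynomial tail and continuity bounds,

$$\Delta_{N,q}(\mathcal F,1+\varepsilon)\le C_{\mathcal F}\,\frac{R_N(\mathcal F)+\log N}{\varepsilon^3q}. \tag{1.4}$$

So having many regressors makes adaptation easier. Chapter 3 shows that (1.4) gives the exact order of the threshold for Hölder and unimodal classes with polynomial tails and large enough constants. Above the threshold the shortfall tends to 0. Below it the shortfall tends to 1, however large the fixed factor $\lambda$ may be.

The estimator has two stages. The first produces a list of candidates, exponentially long in a small multiple of $q$, one of which is as good as the oracle's answer. The second compares candidates in pairs. On the line through two candidates, (1.1) becomes a simple linear regression, which we solve by minimizing a dispersion of the residuals. This follows a remark of Huber, quoted in [22], that the straight-line problem is the basic one.

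The errors in that simple regression have a smoothed density $f_s$, and smoothing might destroy the features of $f$ which the oracle exploits. The central step, in Section 2.4, shows that enough information always survives at the scale of the oracle's accuracy.

We borrow mixture densities of small redundancy from Yang and Barron [23], and selection by pairwise comparisons from Le Cam and Birgé [4]. Our unimodal counterexample adapts the idea of hidden steps in [6].

## CHAPTER 2. A UNIFORMLY ADAPTIVE ESTIMATOR

### 2.1 Model and Assumptions

We work in model (1.1), with $N\ge2$ and $1\le q\le N$. Given $B\ge1$, we assume:

**F1** (Tails). $P\{|e_1|>B\}\le N^{-2}$.

**F2** (Continuity). $\int|f(x+t)-f(x)|\,dx\le N^{-2}$ for $|t|\le1/B$.

By "polynomial bounds" we mean that these hold with $B$ a power of $N$. The triangle inequality and F2 give

$$\int|f(x+t)-f(x)|\,dx\le N^{-2}(1+B|t|)\quad\text{for all }t. \tag{2.1}$$

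**Theorem 2.1.** Let $0<\varepsilon\le1$, and let $Q$ be any density on $\mathbb R^N$. There is an estimator $\hat\beta$, constructed from $Q$, $B$, $\varepsilon$ and $\lfloor(1+\varepsilon)N\rfloor$ observations, with the following property. For every $f$ satisfying F1 and F2, every $\beta$ and every $r>0$,

$$P_{\beta,f}\{|\hat\beta-\beta|\le(1+\varepsilon)r\}\ \ge\ \pi_N(f,r)-C\,\frac{\mathrm{KL}(f^N,Q)+\log(NB)}{\varepsilon^3q}.\qquad § $$

Optimizing over $Q$ gives (1.4). We will prove the theorem with radius $(1+5\varepsilon)r$, and the stated form follows on replacing $\varepsilon$ by $\varepsilon/5$. Put

$$L=NB,\qquad \kappa=1+\frac1N,\qquad n=\lfloor\varepsilon N\rfloor,\qquad h_0=\frac1{432\cdot400^3},\qquad \theta=\exp\Big(-\frac{h_0\varepsilon^3q}{720}\Big).$$

We may assume that $\mathrm{KL}(f^N,Q)$ is finite and that

$$\theta\le L^{-10}, \tag{2.2}$$

since otherwise the theorem is trivial for large $C$. Condition (2.2) makes $q$ and $\varepsilon N$ larger than any constant needed below, and it gives $q\ge10\log L$.

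### 2.2 Construction of the Estimator

Let $X$, $Y$ and $\mathbf e$ be the design matrix, responses and errors of the first $N$ observations. Let $b_0$ be their least squares estimate. For a density $p$ on $\mathbb R^N$, Pitman's posterior [17] is

$$\mu_p(db)=\frac{p(Y-Xb)\,db}{M_p(Y)},\qquad M_p(y)=\int p(y-Xb)\,db .$$

We have $0<M_p(Y)<\infty$ almost surely when the error vector has density $p$. Write $\mu_f$ and $M_f$ when $p=f^N$. We use the grid of radii

$$\mathcal G=\{\kappa^jL^{-3}:j\ge0\}\cap(0,3L^3],$$

which has at most $CN^2$ points.

**Stage 1.** For each radius in $\mathcal G$, run through the balls of that radius centered at $b_0+d$, for $d\in\mathbb Q^q$ in a fixed order. Select a ball if its part not covered by previously selected balls of that radius has $\mu_Q$-mass greater than $\theta$. The *list* consists of $b_0$ and all selected centers. Fewer than $1/\theta$ balls of each radius are selected, so the list has at most $\theta^{-2}$ points.

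**Stage 2.** Let $Q_u$ be the convolution of $\phi_u^n$ with the marginal of $Q$ on its first $n$ coordinates. Define

$$\bar Q(x)=\frac1{8\log L}\int_{L^{-4}}^{L^4}Q_u(x)\,\frac{du}{u},\qquad D(x)=-\log\bar Q(x).$$

We use $D$ as a dispersion for the residuals of the $n$ remaining observations.

For distinct list points $b,b'$, consider the points on their line whose distance from $b$ or from $b'$ is a multiple of $L^{-6}$ not exceeding $3L^3$. There are at most $L^{10}$ of these. Let $\hat p(b,b')=\hat p(b',b)$ be one whose residuals minimize $D$. The estimator $\hat\beta$ is a list point minimizing

$$V(b)=\max_{b'\ne b}\Big\langle \hat p(b,b')-\frac{b+b'}2,\ \frac{b'-b}{|b'-b|}\Big\rangle .$$

If the list has only one point, $\hat\beta$ is that point.

### 2.3 Preliminary Results

An estimator is *equivariant* if adding $Xd$ to $Y$ adds $d$ to the estimate. By the Hunt–Stein theorem [13], the supremum in (1.2) may be restricted to randomized equivariant estimators.

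**Lemma 2.1.** Let $\mathbf e$ have density $p$, and let $\Psi\ge0$ satisfy $\Psi(X,y+Xd,b+d)=\Psi(X,y,b)$. Then $E\Psi(X,Y,\beta)=E\int\Psi(X,Y,b)\,\mu_p(db)$. §

*Proof.* Take $\beta=0$ and fix $X$. The right side is $\iint p(y)p(y-Xb)\Psi(X,y,b)M_p(y)^{-1}\,db\,dy$. Substitute $y=y'+Xb$, note that $M_p(y)=M_p(y')$, and integrate out $b$. §

**Lemma 2.2.** $\pi_N(f,L^{-3})\le C/N$ and $\pi_N(f,L^3)\ge1-2/N$. §

*Proof.* Take collinear points $\beta_1,\dots,\beta_N$ on a ray from the origin, with $|\beta_j|=3jL^{-3}$. The balls $O(\beta_j,L^{-3})$ are disjoint. Under $\beta=0$, a given estimator falls in one of them with probability at most $1/N$. By (2.1), changing $\beta$ from $0$ to $\beta_j$ changes probabilities by at most $C/N$. This proves the first claim.

For the second, solve the first $q$ equations exactly, and let $G$ be their design matrix. The $j$th coordinate of $G^{-1}x$ has modulus at most $|x|/|Z_j|$, where $Z_j\sim N(0,1)$ is the component of column $j$ normal to the other columns. With probability at least $1-2/N$, all $|Z_j|\ge N^{-2}$ and all $q$ errors are at most $B$ in modulus. The estimation error is then at most $qBN^2\le L^3$. §

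We measure the information left after smoothing by

$$H(\sigma,t)=E\int\Big(\sqrt{f_\sigma(x+tZ)}-\sqrt{f_\sigma(x)}\Big)^2dx .$$

Convolution contracts Hellinger distance, so $H$ is non-increasing in $\sigma$. By Plancherel's theorem, $H(\sigma,t)=2\int(1-\exp(-t^2y^2/2))\,m_\sigma(dy)$, where $m_\sigma$ is the probability measure proportional to the squared modulus of the Fourier transform of $\sqrt{f_\sigma}$. Hence $H$ is non-decreasing in $t$, and

$$H(\sigma,kt)\le k^2H(\sigma,t)\quad(k\ge1), \tag{2.3}$$

$$\|\sqrt{f_\sigma}*\phi_t\|^2=1-\tfrac12H(\sigma,\sqrt2\,t)\le\exp(-\tfrac12H(\sigma,t)). \tag{2.4}$$

Completing the square gives, for $0<s<u$ and $x,w\in\mathbb R^k$,

$$\phi_s^k(x)\le\Big(\frac us\Big)^k\exp\Big(\frac{|w|^2}{2(u^2-s^2)}\Big)\phi_u^k(x+w). \tag{2.5}$$

In particular $f_s\le(u/s)f_u$.

**Lemma 2.3.** Let $W\sim N(0,s^2)$, $2s^2\le u^2$ and $v^2=\sigma^2+u^2$. Then

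$$\int\frac{E f_\sigma(y-W)^2}{f_v(y)}\,dy\le1+6\,\frac v\sigma\,H(\sigma,\sqrt2\,u).\qquad §$$

*Proof.* Write $g_w=f_\sigma(\cdot-w)$. The left side equals $1+E\int(g_W-f_v)^2/f_v$. By (2.5), $g_w/f_v\le(v/\sigma)\exp(w^2/2u^2)$, so

$$\int\frac{(g_w-f_v)^2}{f_v}\le4\,\frac v\sigma\exp\Big(\frac{w^2}{2u^2}\Big)\|\sqrt{g_w}-\sqrt{f_v}\|^2 .$$

Since $f_v=Eg_{uZ}$, convexity bounds the squared norm by $E\|\sqrt{g_w}-\sqrt{g_{uZ}}\|^2$. Multiplying the density of $W$ by $\exp(w^2/2u^2)$ gives a constant at most $\sqrt2$ times a centered normal density with variance at most $u^2$. Integrating in $w$ finishes the proof, because $4\sqrt2<6$. §

Lastly, suppose an event has probability at most $\theta$ when $\mathbf e$ has density $Q$. The data processing inequality shows that under $f^N$ its probability is at most

$$\Delta_0=\frac{\mathrm{KL}(f^N,Q)+\log2}{\log(1/\theta)}. \tag{2.6}$$

### 2.4 The Accuracy of the Oracle

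Call a scale $\tau$ *informative* if $NH(\kappa^2\tau,\tau)\ge h_0q$. We first show, by a truncated second moment argument, that the oracle's posterior avoids uninformative scales.

**Lemma 2.4.** Let $\beta'$ be drawn from $\mu_f$. If $\tau$ is not informative, then

$$P\{\tau/\kappa<|\beta'-\beta|/\sqrt2\le\tau\}\le CN\exp(-q).\qquad §$$

*Proof.* Take $\beta=0$ and let $A=\{\delta:\tau/\kappa<|\delta|/\sqrt2\le\tau\}$. Put $\sigma=\kappa^2\tau$, $u=1200\tau$ and $v^2=\sigma^2+u^2$. Let $\xi\sim N(0,(400\tau)^2I_q/q)$ be independent of everything else, with density $w$. A ball of radius $\rho$ has volume at most $(6\pi\rho^2/q)^{q/2}$, so

$$w(0)\,\mathrm{vol}(A)\le(6/400^2)^{q/2}\le\exp(-5q). \tag{2.7}$$

*(i) A lower bound for the normalizing constant.* Given $X$, the vector $\mathbf e+X\xi$ has a density $m\le w(0)M_f$. The event that $m<\exp(-2q)f_v^N$ at the point $\mathbf e+X\xi$ has probability at most $\exp(-2q)$. Outside this event,

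$$\frac1{M_f(\mathbf e)}\le\frac{w(0)\exp(2q)}{f_v^N(\mathbf e+X\xi)}. \tag{2.8}$$

*(ii) A restriction on $\xi$.* For $\delta\in A$, let $\xi_1$ be the coordinate of $\xi$ along $\delta$, and let $\xi_\perp$ be its orthogonal part. Let $\Xi(\delta)$ be the set on which

$$\big|\xi_1+|\delta|/2\big|\le|\delta|/(2N),\qquad\tau\le|\xi_\perp|\le800\tau .$$

The second condition has probability at least $1/2$. The first confines $\xi_1$ to an interval of length at least $\tau/N$, on which $|\xi_1|\le\sqrt2\tau$. Therefore

$$P\{\xi\in\Xi(\delta)\}\ge\exp(-q)/(CN). \tag{2.9}$$

*(iii) One observation.* Fix $\delta\in A$ and $\xi\in\Xi(\delta)$. Set

$$s^2=\xi^T(\xi+\delta),\qquad\tau_1^2=-\xi^T\delta,\qquad\tau_2^2=(\xi+\delta)^T\delta .$$

Then $\tau^2/2\le s^2\le(800\tau)^2$. Both $\tau_j^2$ lie between $(1-1/N)|\delta|^2/2$ and $(1+1/N)|\delta|^2/2$, so $1\le\sigma/\tau_j\le\kappa^4$.

The pair $(c_1^T\xi,\ c_1^T(\xi+\delta))$ is distributed as $(W+\tau_1Z_1,\ W+\tau_2Z_2)$, where $W\sim N(0,s^2)$ and the standard normals $Z_1,Z_2$ are independent. Substituting $y=e_1+c_1^T\xi$, we get

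$$E\,\frac{f(e_1-c_1^T\delta)}{f_v(e_1+c_1^T\xi)}=\int\frac{E[f_{\tau_1}(y-W)f_{\tau_2}(y-W)]}{f_v(y)}\,dy\le\kappa^8\int\frac{Ef_\sigma(y-W)^2}{f_v(y)}\,dy .$$

Here $2s^2\le u^2$ and $v/\sigma\le4\cdot400$. Lemma 2.3 and (2.3) bound the last expression by $\kappa^8(1+H(\sigma,\tau)/h_0)$. Since $\tau$ is not informative, the $N$th power of this bound is at most $\exp(8+q)$.

*(iv) Conclusion.* The density of $\beta'$ given the data is $f^N(\mathbf e-X\delta)/M_f(\mathbf e)$. By (2.8), step (iii), the independence of the observations, and (2.7),

$$P\{\beta'\in A,\ \xi\in\Xi(\beta')\}\le\exp(-2q)+w(0)\,\mathrm{vol}(A)\exp(8+3q)\le C\exp(-2q).$$

Since $\xi$ is independent of $\beta'$, division by the bound (2.9) completes the proof. §

It follows that the oracle can always shrink its radius to one at which the smoothed density carries information.

**Lemma 2.5.** Let $L^{-3}\le r\le L^3$. Either $\pi_N(f,r)\le C/N$, or there are $\rho\in[L^{-3},r]$ and a randomized equivariant estimator $T$ such that

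$$P\{|T-\beta|\le\rho\}\ge\pi_N(f,r)-C/N,\qquad NH(\kappa^2\rho,3r)\ge h_0q.\qquad § \tag{2.10}$$

*Proof.* Choose an equivariant $T_0$ with $P\{|T_0-\beta|\le r\}\ge\pi_N(f,r)-1/N$. Let $\tau$ be the largest informative point of $\mathcal G$ not exceeding $3r$. If there is none, let $\tau=L^{-3}$. Summing Lemma 2.4 over the grid points in $(\tau,3r]$ gives

$$P\{\sqrt2\,\tau<|\beta'-\beta|\le2r\}\le CN^3\exp(-q).$$

Let $m=\mu_f(O(T_0,r))$, and let $\nu$ be $\mu_f$ conditioned on this ball. Let $U$ be the probability, given the data and $T_0$, that two independent draws from $\nu$ are more than $\sqrt2\tau$ apart. By Lemma 2.1,

$$Em=P\{|T_0-\beta|\le r\},\qquad E(m^2U)\le CN^3\exp(-q).$$

Draw $k=N^2$ points from $\nu$, and let $T_1$ be the center of their smallest enclosing ball. Set $T_1=T_0$ if $\nu$ is undefined. Except with conditional probability $\min(1,k^2U)\le k\sqrt U$, the points have diameter at most $\sqrt2\tau$. Jung's theorem [12] says that a set of diameter $d$ lies in a ball of radius $d/\sqrt2$, so the enclosing ball then has radius at most $\tau$.

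A further draw from $\nu$ falls outside the enclosing ball with probability at most $(q+1)/(k+1)$. This is the sampling argument of [8]: the smallest ball containing all $k+1$ exchangeable points is determined by at most $q+1$ of them, and deleting any other point leaves it unchanged. Using Lemma 2.1 again,

$$P\{|T_1-\beta|\le\tau\}\ge Em-k\,E(m\sqrt U)-\frac{q+1}{k+1}\ge\pi_N(f,r)-\frac CN,$$

where the last step uses Cauchy–Schwarz and $q\ge10\log N$.

If there was no informative point, Lemma 2.2 now gives $\pi_N(f,r)\le C/N$. Otherwise take $\rho=\min(r,\tau)$, with $T=T_0$ if $r\le\tau$ and $T=T_1$ if not. Monotonicity gives $H(\kappa^2\rho,3r)\ge H(\kappa^2\tau,\tau)\ge h_0q/N$. §

### 2.5 Proof of Theorem 2.1

By Lemma 2.2 it is enough to treat $L^{-3}\le r\le L^3$. By Lemma 2.5 we may suppose that (2.10) holds.

**Step 1: the list contains a good point.** The ball $O(T,\rho)$ lies inside one of the balls examined in Stage 1, of radius at most $\kappa\rho$. By construction, the part of that ball not covered by selected balls of the same radius has $\mu_Q$-mass at most $\theta$.

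Consider the event that $|T-\beta|\le\rho$ while no list point is within $\kappa\rho$ of $\beta$. Both $T$ and the list are equivariant, so by Lemma 2.1 this event has probability at most $\theta$ when $\mathbf e\sim Q$. By (2.6) its true probability is at most $\Delta_0$. Hence the list point $b_*$ nearest to $\beta$ satisfies

$$|b_*-\beta|\le\kappa\rho \tag{2.11}$$

with probability at least $\pi_N(f,r)-\Delta_0-C/N$. We condition on a first sample for which (2.11) holds.

**Step 2: every line through $b_*$ is fitted accurately.** Let $\mathbf e'$ be the errors of the second sample. For the analysis, add independent $N(0,L^{-8})$ noise to each of them. By (2.1), this changes probabilities by at most $2/N$.

Let $\mathcal T$ be the set on which $f^n$ is at most $1/\theta$ times the $n$-coordinate marginal of $Q$. Its complement has $Q$-probability at most $\theta$, so $P\{\mathbf e'\notin\mathcal T\}\le\Delta_0$. This single event serves for all lines.

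Fix another list point $b'$. Let $d$ be a unit vector along the line through $b_*$ and $b'$, and let $p$ be the projection of $\beta$ on this line. Since $\beta-p$ is orthogonal to $d$, the residual vector at $p+td$ has the form

$$x-tz,\qquad x=\mathbf e'+sW,\qquad s^2=|\beta-p|^2+L^{-8}.$$

Here $z$ and $W$ are independent standard normal vectors, independent of $\mathbf e'$. By (2.11), $L^{-4}\le s\le\kappa^2\rho$.

*A near point has small dispersion.* One of the points searched in Stage 2 has $|t|\le L^{-6}$. Call its coordinate $t_0$. Except with probability $\exp(-2N)\le\theta^3$ we have $|z|\le3\sqrt N$, and then $|t_0z|^2\le s^2/n$. Apply (2.5) for $s(1+1/n)\le u\le s(1+2/n)$, and integrate over these $u$. This gives, for all $x$,

$$Q_s(x)\le Cn\log L\cdot\bar Q(x-t_0z)\le\theta^{-1}\bar Q(x-t_0z).$$

On $\{\mathbf e'\in\mathcal T\}$, the vector $x$ has a sub-probability density at most $Q_s/\theta$. Consequently, for each such $z$,

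$$P\{\mathbf e'\in\mathcal T,\ \bar Q(x-t_0z)<\theta^5f_s^n(x)\mid z\}\le\theta^{-2}\int\theta^5f_s^n=\theta^3. \tag{2.12}$$

*Far points have large dispersion.* Let $|t|\ge\varepsilon r$. By Cauchy–Schwarz and (2.4),

$$E\sqrt{\frac{\bar Q(x-tz)}{f_s^n(x)}}=\int\sqrt{\bar Q(y)}\,\prod_{i=1}^n(\sqrt{f_s}*\phi_{|t|})(y_i)\,dy\le\exp\Big(-\frac n4H(s,|t|)\Big).$$

By (2.3) and (2.10), $H(s,|t|)\ge\varepsilon^2h_0q/(9N)$. Since $n\ge\varepsilon N/2$, the right side is at most $\theta^{10}$. At most $1/\theta$ points are searched, so Markov's inequality gives

$$P\{\bar Q(x-tz)\ge\theta^5f_s^n(x)\text{ at some searched point with }|t|\ge\varepsilon r\}\le\theta^{-1-5/2+10}\le\theta^3. \tag{2.13}$$

Outside these exceptional events, the point $t_0$ has smaller dispersion than every far point. There are at most $\theta^{-2}$ lines. Thus, except with probability $\Delta_0+3\theta+2/N$, every $\hat p(b_*,b')$ is within $\varepsilon r$ of the corresponding projection of $\beta$.

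**Step 3: the winner is nearly as good as $b_*$.** For any $b\ne b'$,

$$\Big\langle\beta-\frac{b+b'}2,\ \frac{b'-b}{|b'-b|}\Big\rangle=\frac{|\beta-b|^2-|\beta-b'|^2}{2|b'-b|}. \tag{2.14}$$

This is non-positive for $b=b_*$, so $V(b_*)\le\varepsilon r$. Hence $V(\hat\beta)\le\varepsilon r$.

If $\hat\beta\ne b_*$, take $b=\hat\beta$ and $b'=b_*$. The left side of (2.14) is at most $2\varepsilon r$. By the triangle inequality, the right side is at least $(|\beta-\hat\beta|-|\beta-b_*|)/2$. In either case, therefore,

$$|\hat\beta-\beta|\le\kappa\rho+4\varepsilon r\le(1+5\varepsilon)r .$$

The total probability lost is at most $2\Delta_0+3\theta+C/N$, which has the required form. §

When $q$ is proportional to $N$, no class needs to be specified.

**Corollary 2.1.** Fix $0<\varepsilon\le1$ and suppose $\liminf q/N>0$. There is one sequence of estimators for which the error term in Theorem 2.1 tends to zero for every fixed density $f$ of bounded variation with a finite absolute moment of some positive order. §

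*Proof.* Assumptions F1 and F2 eventually hold with $B=\exp\sqrt N$. Let $g_1,g_2,\dots$ enumerate the densities $(1-\eta)h+\eta g_0$, where $\eta\in(0,1)$ is rational, $h$ is a step density with rational breakpoints and heights, and $g_0$ is the Cauchy density. Take $Q=\sum_j2^{-j}g_j^N$, so that

$$\mathrm{KL}(f^N,Q)\le j\log2+N\,\mathrm{KL}(f,g_j)\quad\text{for every }j.$$

Let $h\to f$ almost everywhere. The function $f\log(\sup f/(\eta g_0))$ is integrable, so Fatou's lemma gives $\inf_j\mathrm{KL}(f,g_j)\le-\log(1-\eta)$ for every $\eta$. Thus $\mathrm{KL}(f^N,Q)=o(N)$. §

## CHAPTER 3. THE CRITICAL NUMBER OF REGRESSORS

### 3.1 Classes of Errors

For $0<\alpha<1$ and $\gamma>\alpha+\frac12$, let $\mathcal F_\alpha$ be the *Hölder class* of densities satisfying

$$\sqrt{f(x)}\le A(1+|x|)^{-\gamma},\qquad|\sqrt{f(x)}-\sqrt{f(y)}|\le A(1+|x|)^{-\gamma}|x-y|^\alpha\quad(|x-y|\le1).$$

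For $\gamma>0$, let $\mathcal F_1$ be the *unimodal class*. It consists of the unimodal densities with $f\le A$ and $\int|x|^\gamma f\le A$. Unimodality, boundedness and a polynomial tail are conditions used in [22]. We do not require its further conditions of symmetry and finite Fisher information.

**Theorem 3.1.** Fix $0<\alpha\le1$, $\gamma$ as above, $A$, and $\lambda>1$. Let $1\le q\le N$.

(i) $\Delta_{N,q}(\mathcal F_\alpha,\lambda)\le C N^{1/(2\alpha+1)}/q$, where $C$ depends only on $\alpha,\gamma,A,\lambda$.

(ii) If $A$ is large enough, depending only on $\alpha$ and $\gamma$, and $q=o(N^{1/(2\alpha+1)})$, then $\Delta_{N,q}(\mathcal F_\alpha,\lambda)\to1$. §

### 3.2 Redundancy Bounds

*Proof of (i).* Both classes satisfy F1 and F2 with $B$ at most a constant times a power of $N$. So it suffices to show that $R_N\le CN^{1/(2\alpha+1)}$.

We use two standard entropy bounds [20, Theorems 2.7.1 and 2.7.5].

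- Functions of Hölder-$\alpha$ norm at most $M$ on a unit interval are covered by $\exp(C(M/\eta)^{1/\alpha})$ brackets of $L^2$ size $\eta$.
- Monotone functions with values in $[0,M/\sqrt\ell]$ on an interval of length $\ell$ are covered by $\exp(CM/\eta)$ such brackets.

The second bound extends to unimodal functions, since each is the minimum of two monotone functions. In both cases one bracket suffices when $M\le\eta$.

For $\alpha<1$, apply the first bound to $\sqrt f$ on each interval $[k,k+1]$, with $M_k=C(1+|k|)^{-\gamma}$.

For $\alpha=1$, put $x_0=(2A)^{1/\gamma}$. Half of the mass lies in $[-x_0,x_0]$, so $f\ge1/(4x_0)$ at some point there. Unimodality and the moment bound then give

$$(|x|/2)^{1+\gamma}\min\{f(x),1/(4x_0)\}\le A\qquad(|x|\ge2x_0).$$

Hence $f(x)\le C(1+|x|)^{-1-\gamma}$. Apply the second bound on the dyadic intervals at distance about $2^k$ from the origin, with $M_k=C2^{-k\gamma/2}$.

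In both cases $\sum_kM_k^{2/(2\alpha+1)}<\infty$. Use accuracy $\eta M_k^{1/(2\alpha+1)}$ on the $k$th interval. This yields $\exp(C\eta^{-1/\alpha})$ functions $u$ such that each $f$ has one with $u\ge\sqrt f$ and $\|u-\sqrt f\|\le C\eta$.

For small $\eta$, the density $g=u^2/\|u\|^2$ satisfies $f\le4g$. Therefore

$$\mathrm{KL}(f,g)\le\int(f-g)^2/g\le9\|\sqrt f-\sqrt g\|^2\le C\eta^2 .$$

Let $Q$ be the average of the densities $g^N$. Then $R_N\le C(\eta^{-1/\alpha}+N\eta^2)$, and we take $\eta=N^{-\alpha/(2\alpha+1)}$. §

### 3.3 Counterexamples

We now construct densities with fine structure which the oracle can use but the data cannot reveal. In this section $C$ depends only on $\alpha$. Constants $C'$ may also depend on the objects $S$ and $\zeta$ chosen below, but not on $\Lambda$.

Let $S$ be smooth and supported in $(0,\frac12)$, with $\int S=0$, $S'\le1$ and $\|S'\|\ge2$. A smoothed sawtooth has these properties, and its norm $\|S'\|$ can be made arbitrarily large. For $\omega$ uniform on $[0,\frac12]$, put

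$$v(y,\omega)=S(y-\omega)-\bar S(y),\qquad\bar S(y)=ES(y-\omega).$$

Since $|S|\le\frac12$ and $\bar S'(y)=2(S(y)-S(y-\frac12))$, we have $|\bar S'|\le1$. Thus $v$ is supported in $0<y<1$ and has mean zero in each argument. It satisfies $|v|\le1$, $v'\le2$ and $\frac12\|S'\|\le\|v'\|\le\frac32\|S'\|$, where primes denote derivatives in $y$.

For a large constant $\Lambda$, put

$$K=\lceil\Lambda N^{1/(2\alpha+1)}\rceil,\qquad a=K^{-\alpha}/20,\qquad \Pi=a^2K^2\|S'\|^2,$$

$$g=\phi\cdot(1+w),\qquad w(x)=\zeta\sum_{1\le2^j\le K}2^{-j\alpha}\sin(2^jx).$$

Divide $[1,2]$ into $K$ equal cells. On cell $j=0,\dots,K-1$, add $a\,v(K(x-1)-j,\omega_j)$ to $g$, where the $\omega_j$ are independent. Call the resulting density $f_\omega$.

Given a small $\vartheta>0$, we arrange that

$$1+\zeta^2K^{2-2\alpha}\le\vartheta\Pi\quad\text{for large }N. \tag{3.1}$$

If $\alpha=1$, take $\zeta=0$ and $\|S'\|$ large. Then $f_\omega$ is unimodal, because $\phi'<-1/10$ on $[1,2]$ and $aKv'\le1/10$.

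If $\alpha<1$, fix $S$ once and for all, and take $\zeta>0$ small enough that $|w|\le1/4$ as well. Then $w$ and the cell perturbation are uniformly Hölder of order $\alpha$.

In both cases, for large $N$ we have $\frac12\le f_\omega/\phi\le2$ and $f_\omega\in\mathcal F_\alpha$, provided $A$ is large enough. Also $|w'|\le C\zeta K^{1-\alpha}$, so $\|g'\|^2\le I(g)\le C\vartheta\Pi$.

**Lemma 3.1.** Suppose $q=o(N^{1/(2\alpha+1)})$ and $\vartheta$ is small enough, and put $\eta^2=q/(N\Pi)$. For each $\delta>0$ there is a $\Gamma$, depending only on $\delta$ and $\alpha$, such that $\inf_\omega\pi_N(f_\omega,\Gamma\eta)\ge1-\delta$ for large $N$. §

*Proof.* Write $f=f_\omega$ and $G=\log(f/\phi)$.

*An upper bound for the divergence.* By (3.1), $\int f(x)G'(x+t)^2dx\le C\Pi$ for all $t$, and $I(f)\le C\Pi$. The function $t\mapsto\mathrm{KL}(f,f(\cdot+t))$ and its derivative vanish at zero. Its second derivative is $1+\int f'(x)G'(x+t)\,dx$, which is at most $C\Pi$ by Cauchy–Schwarz. So the divergence for one observation between $\beta$ and $b$ is at most $C\Pi|b-\beta|^2$.

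*A lower bound for the Hellinger distance.* Define the seminorm

$$[u]_t^2=\tfrac12E\|u(\cdot+tZ)-u\|^2=\frac1{2\pi}\int|\hat u(y)|^2\big(1-\exp(-t^2y^2/2)\big)\,dy,$$

which increases with $t$. Since $f\le1$, the Hellinger affinity for one observation between $\beta$ and $b$ is at most $1-[f]_t^2/4$, where $t=|b-\beta|$.

We have $\|f'\|^2\ge\Pi/16$ and $\|f''\|\le C'K^{2-\alpha}$. The inequality $1-\exp(-x)\ge x-x^2/2$ therefore gives

$$[f]_t^2\ge\Pi t^2/50\qquad\text{for }t\le t_0=1/(C'K). \tag{3.2}$$

Next, $[g]_t\ge t^\alpha/C'$ for $4/K\le t\le2$. For $\alpha=1$ this is a property of $\phi$. For $\alpha<1$, orthogonality of even and odd functions gives $[g]_t\ge[\phi w]_t$. On $y>0$ the Fourier transform of $\phi w$ has modulus

$$\frac\zeta2\sum_j2^{-j\alpha}\Big\{\exp\big(-(y-2^j)^2/2\big)-\exp\big(-(y+2^j)^2/2\big)\Big\}.$$

All terms are positive, and it suffices to integrate over $[2^j,2^j+1]$ for a $j$ with $2/t\le2^j\le4/t$.

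Since $[f]_t\ge[g]_t-a$, we obtain $[f]_t\ge t^\alpha/C'$ for $C'/K\le t\le2$. Monotonicity and (3.2) fill the gap down to $t_0$. As $\Pi t_0^2$ is of order $K^{-2\alpha}$, this gives

$$[f]_t^2\ge\Pi t_0^2(t/t_0)^{2\alpha}/C'\qquad(t_0\le t\le2).$$

The hypothesis on $q$ implies $t_0/\eta\to\infty$. Together with (3.2), this shows that for large $N$,

$$N[f]_t^2\ge q\,(t/\eta)^\alpha/50\qquad(\eta\le t\le2). \tag{3.3}$$

*The oracle's estimator.* Maximize the likelihood over those points of a fixed maximal $\eta$-separated set which lie in $O(b_0,1)$. Since $E|b_0-\beta|^2\le Cq/(N-q-1)\to0$, we may assume that $|b_0-\beta|\le1/2$. The point of the set nearest to $\beta$ is then among those searched.

The divergence at that point, for all $N$ observations, is at most $Cq$. The expected positive part of a log likelihood ratio is at most the divergence plus one. So for any $y>0$, the likelihood at that point is at least $\exp(-yq)$ times the likelihood at $\beta$, except with probability $C/y$.

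At most $(5\cdot2^k\Gamma)^q$ points of the set lie within $2^{k+1}\Gamma\eta$ of $\beta$. By (3.3) and Markov's inequality, the probability that a searched point beyond distance $\Gamma\eta$ reaches the same likelihood level is at most

$$\sum_{k\ge0}\Big[5\cdot2^k\Gamma\,\exp\big(y/2-(2^k\Gamma)^\alpha/200\big)\Big]^q .$$

Choose $y$ large, and then $\Gamma$ large. §

**Lemma 3.2.** Let $m=\lfloor\lambda N\rfloor$, and let $Q=Ef_\omega^m$ be the mixture density of the errors. For large $N$,

$$J:=\int\frac{|\nabla Q|^2}{Q}\le m\Pi\,\big(C\vartheta+C'\lambda\Lambda^{-2\alpha-1}\big).\qquad §$$

*Proof.* Put $k_\omega=(\log(f_\omega/g))'$, so that $|k_\omega|\le C'aK$. Then

$$\partial_1\log Q(\mathbf e)=(g'/g)(e_1)+E[k_\omega(e_1)\mid\mathbf e].$$

Since $Ef_\omega=g$, we have $E[k_\omega(e_1)\mid e_1]=0$. Hence $J/m=I(g)+E\big(E[k_\omega(e_1)\mid\mathbf e]\big)^2$.

Condition on $e_1=x$ in cell $j$. Then $k_\omega(x)$ depends only on $\omega_j$, which remains independent of the other coordinates of $\omega$. By Pinsker's inequality, the conditional expectation of the square is at most $C'a^2K^2$ times the conditional mutual information between $\omega_j$ and $(e_2,\dots,e_m)$.

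Conditioning also on the other coordinates of $\omega$ can only increase this information. Compare $f_\omega$ with the density obtained by restoring $g$ on cell $j$. Their divergence is at most $Ca^2/K$, so the information is at most $Cma^2/K\le C\lambda\Lambda^{-2\alpha-1}$. §

*Proof of Theorem 3.1(ii).* We use a version of the van Trees argument [9]. Let $\beta\sim N(0,I_q)$ and let $\omega$ be random. Let $\hat\beta$ be any estimator based on $m$ observations, whose design matrix we again call $X$. The gradient in $\beta$ of the log joint density of $\beta$ and the data is

$$\Sigma=-\beta-X^T\nabla\log Q(\mathbf e),\qquad E|\Sigma|^2=q(J+1).$$

Put $\psi(x)=x\min(1,\ell/|x|)$. Its divergence equals $q$ for $|x|<\ell$ and is non-negative elsewhere. Integration by parts in $\beta$ gives

$$q\,P\{|\hat\beta-\beta|\le\ell\}\le E\,\mathrm{div}\,\psi(\hat\beta-\beta)=E\langle\psi(\hat\beta-\beta),\Sigma\rangle\le\ell\sqrt{q(J+1)} .$$

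Take $\ell=\lambda\Gamma\eta$. By Lemma 3.2 and (3.1),

$$P\{|\hat\beta-\beta|\le\lambda\Gamma\eta\}^2\le\lambda^3\Gamma^2\big(C\vartheta+C'\lambda\Lambda^{-2\alpha-1}\big).$$

Given $\delta$, fix $\Gamma$ as in Lemma 3.1. Then choose $\vartheta$ small and $\Lambda$ large, in that order, so that the right side is at most $\delta^2$. For some $\beta$ and $\omega$ the estimator succeeds with probability at most $\delta$, whereas $\pi_N(f_\omega,\Gamma\eta)\ge1-\delta$. So the shortfall is at least $1-2\delta$ for large $N$. §

## CHAPTER 4. FUTURE WORK

### 4.1 Possible Extensions

Normality of the regressors is used in Lemma 2.4 and in the reduction to straight lines. Only Stage 1 carries over directly to other designs. An analogue of Theorem 2.1 for bounded fixed designs, such as those of [22], is the main open problem.

Our estimator searches an exponentially long list. Densities with a sharp spike lead to the planted regression problem, for which a computational gap is conjectured in [5]. A polynomial-time version may therefore need a smaller class or a weaker benchmark.

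Finally, we have shown that the redundancy criterion is sharp for the classes of Chapter 3, but not that it is necessary for every class. A very smooth class can have redundancy that is irrelevant to estimating $\beta$. We have also not determined the shortfall when $q$ is exactly of the critical order.
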